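# Exploring Starts Can Be Enough: Convergence of the Original Monte Carlo Exploring Starts Algorithm on MDPs with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Exploring Starts (MCES) averages first-visit returns, acts greedily, and explores only through the state-action pair at which each episode begins. Its convergence is known for feed-forward MDPs and for discount factors below 1/2. Other guarantees change the update rule, and recent counterexamples suggest that some change is needed. We show that a suitable choice of starts can replace any such change. Before episode $n$, with probability $1/n$, we draw a new start distribution at random. This rule never looks at the estimates, the policy or the rewards. With it, the unmodified algorithm converges almost surely on every undiscounted episodic MDP with at most two actions per state, whatever its cycles, for almost every reward function. The same holds for any number of actions under a reachability condition, which is met whenever the MDP has a reset state with full support. The probability of using a suboptimal policy at any time after episode $n$ decays polynomially in $n$.

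## 1 Introduction

MCES is one of the simplest control algorithms in reinforcement learning. Sutton and Barto (2018) list its convergence among the fundamental open questions of the field. The difficulty is that its estimates are averages over different stretches of the past, so a greedy step can make the policy worse.

Wang et al. (2022) proved convergence for Optimal Policy Feed-Forward (OPFF) MDPs, in which an optimal policy never revisits a state. In their formulation the starts are a free design choice, provided that each pair is chosen infinitely often. They suggest using this freedom to speed up learning, and they use it adversarially to build a counterexample with cycles. They close by asking how far beyond OPFF MDPs the original algorithm can be guaranteed to work.

We ask whether this freedom can *produce* convergence. Is there one way of choosing the starts, fixed in advance, that makes the original algorithm work in the presence of arbitrary cycles? We show that there is. It suffices to redraw the start distribution at random, about $\log n$ times in the first $n$ episodes. The result has three features.

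- **The algorithm is unchanged.** It keeps sample averages, updates every pair in the episode, and is greedy after every episode.
- **The starts are oblivious.** The whole sequence can be generated before learning begins. Each start can even be uniformly distributed, so that only the correlation between starts differs from uniform sampling.
- **Cycles are unrestricted.** There is no discounting, and the optimal policy may revisit states arbitrarily often.

The theorem also has limits. Every policy must terminate, and the rewards must avoid a set of measure zero. If states have more than two actions, we need the condition in Section 3.2. We make no claim about independent starts from a fixed distribution.

The proof follows the *second-largest* estimate at each state, which we call its floor. A floor cannot rise unless episodes start at that state, so floors eventually stop falling. We show that the policy can then only improve, even when many states switch actions at nearly the same time. The remaining work is to break ties between estimates using only starts that the random rule can be expected to produce.

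## 2 Related Work

Tsitsiklis (2002) proved convergence when only the initial pair is updated and the starts are uniform. Chen (2018) and Liu (2021) extended this to undiscounted problems. Oliviers and Vinnicombe (2026a,b) showed that it is enough to equalize the update rates within each state, again with initial-pair updates. Winnicki and Srikant (2023) add lookahead. All of these change the algorithm.

For updates along the whole episode, Wang et al. (2022) and Lubars et al. (2021) assume feed-forward structure. Delattre and Fournier (2025) allow any MDP but require a discount factor below 1/2.

On the negative side, Bertsekas and Tsitsiklis (1996) and Wang et al. (2022) give counterexamples for initial-pair updates, and Chen (2026) gives one for a state-value variant. Oliviers and Vinnicombe (2026b) treat the algorithm studied here. They exhibit an MDP with two actions per state and an adaptive start rule under which the mean dynamics converge to a suboptimal point, and their simulations indicate that the random process does too.

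We borrow several ideas. The use of a random update order to obtain a helpful finite sequence of updates goes back to Williams and Baird (1993). Oliviers and Vinnicombe (2026a,b) track policy improvement and combine it with a lock-in argument. Our scaling limits are in the style of fluid limits for queueing networks (Dai, 1995).

## 3 MDP Formulation

### 3.1 Returns for Random-Length Episodes

Let $\mathcal S$ be a finite set of nonterminal states, $\mathcal A(s)$ the finite set of actions at $s$, and $\mathcal Z$ the set of pairs. The transition law is $p(\cdot\mid s,a)$ and the reward is $r(s,a)$. Policies are deterministic and stationary. We assume that every policy terminates with probability one, and we write $v^\pi$ and $q^\pi$ for its undiscounted values.

The rewards are **generic** if the numbers $r(z)$ are linearly independent over the field generated by the transition probabilities. This field is countable, so almost every $r$ is generic. Any reward function can be made generic by a perturbation so small that the new optimal policy is optimal for the old rewards.

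The value $q^\pi(z)$ is a linear combination of rewards. Its coefficients are expected numbers of occurrences, which lie in this field. Generic rewards therefore satisfy:

**(G)** If $q^\pi(z)=q^{\pi'}(z')$, then the same pairs can occur in the two episodes.

In particular, $v^\pi(s)$ determines $\pi$ on the states reachable from $s$. Also, $q^{\pi'}(s,a)\ne v^\pi(s)$ whenever $\pi(s)\neq a$, and the optimal policy $\pi^*$ is unique.

Given a pair $(s,a)$ and a policy $\sigma$, let $v_a(\sigma)$ be the value at $s$ of the policy obtained from $\sigma$ by taking $a$ at $s$. Let $\varphi<1$ be the probability of returning to $s$ after taking $a$ there and then following $\sigma$. Splitting the episode at that return gives

$$q^\sigma(s,a)=(1-\varphi)\,v_a(\sigma)+\varphi\, v^\sigma(s).\tag{1}$$

### 3.2 Classes of MDPs

Let $\bar\varphi(s)<1$ be the largest return probability at $s$ over all $a$ and $\sigma$. Call $s$ a **root** if

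$$(|\mathcal A(s)|-1)\,\bar\varphi(s)<1.$$

The MDP is **rooted** if, under every policy, each state is a root or can be reached from one. Rooted MDPs include:

- all MDPs with at most two actions per state;
- all MDPs whose transition graph is acyclic;
- all MDPs with a reset state, that is, a state whose single action leads to every other state with positive probability.

Any MDP can be made rooted by adding a reset state, or by writing each decision as a sequence of binary decisions.

## 4 Monte Carlo with Exploring Starts

Let $\Gamma$ be a law that gives positive mass to every rational probability vector on $\mathcal Z$. For example, take independent geometric weights on $\{0,1,2,\dots\}$, conditioned not to be all zero, and normalize them. For this $\Gamma$, every start below is uniformly distributed.

**Algorithm 1: First-visit MCES with redrawn starts.** Initialize $Q$ arbitrarily and set $N=0$. For $n=1,2,\dots$:

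1. With probability $1/n$, draw a new $\nu$ from $\Gamma$. Then draw $(S_0,A_0)$ from $\nu$.
2. Generate an episode from $(S_0,A_0)$, following the greedy policy $\pi_n$. Break ties by a fixed order.
3. For each pair $z$ in the episode, let $G$ be the return from its first occurrence. Increase $N(z)$ by one and add $(G-Q(z))/N(z)$ to $Q(z)$.

Steps 2 and 3 are the original algorithm. Step 1 chooses every pair infinitely often with probability one.

**Theorem 1.** *Suppose the MDP is rooted and the rewards are generic. Then $Q_n\to q^*$ and $\pi_n\to\pi^*$ with probability one. Moreover, there are constants $c,C>0$ such that*

$$P(\pi_m\neq\pi^*\text{ for some }m\ge n)\le Cn^{-c}.$$

Fubini's theorem gives a deterministic version.

**Corollary 1.** *For each $\mathcal Z$ there is one fixed sequence of starts under which MCES converges almost surely, for every rooted transition law with rational entries and almost every reward function.*

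## 5 Floors and Surpluses

This section states four lemmas, which are proved in Appendices A to D. The **type** of an episode is $\theta=(z,\pi)$, its start and its policy.

**Lemma 1.** *For each $\varepsilon>0$ there is a $C_\varepsilon$ such that, for every fixed $d$, the following holds with probability tending to one as $n\to\infty$. Let $I\subset[n,dn]$ be any interval, and let $M$ be its number of episodes of type $\theta$.*

*(a) Let $F$ be the indicator that a given pair occurs, or that indicator times the return of the pair. For disjoint intervals $J_1,\dots,J_m\subset I$,*

$$\sum_i\Big|\sum_{t\in J_i,\ \theta_t=\theta}(F_t-E_\theta F)\Big|\le\varepsilon M+C_\varepsilon m+n^{2/3}.$$

*(b) At most $\varepsilon M+n^{2/3}$ of these episodes are longer than $C_\varepsilon$.*

*(c) $M$ is within $n^{2/3}$ of the sum over $I$ of the conditional probabilities of type $\theta$.*

We study sequences of finite stretches of the algorithm, called **windows**. The $k$th window starts at a time $n=n_k\to\infty$ and satisfies these bounds for $\varepsilon=1,\frac12,\dots,\frac1k$. Asymptotic notation refers to $k\to\infty$, and we pass to subsequences without comment. Every scale $T$ used below satisfies $n^{2/3}=o(T)$.

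A process is **negligible** on scale $T$ if its absolute increments over any $o(T)$ disjoint intervals add up to $o(T)$. By Lemma 1(a), the noise from $O(T)$ episodes is negligible. Also, an estimate with a count of order $n$ is, up to $o(1)$, a weighted average of its initial value and the values $q^{\pi_t}(z)$ at its updates. We call this the *averaging property*.

The **floor** of a state is its second-largest estimate, counted with multiplicity. Its **surplus** is the count of the greedy action times the height of its estimate above the floor. A state with one action has floor $-\infty$ and surplus $+\infty$. When the floor stays near a level $L(s)$, each update changes the surplus by about $G-L(s)$, and the action changes only when the surplus runs out. We now abstract this behavior.

For $\theta=(z,\pi)$, let $w_\theta(s)$ be the probability that $(s,\pi(s))$ occurs, and put

$$R_\theta=\{s:w_\theta(s)>0\},\qquad d_\theta(s)=w_\theta(s)\,(v^\pi(s)-L(s)).$$

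The set $R_\theta$ is closed under $\pi$. A **walk** is a sequence of types $\theta_t=(z_t,\pi_t)$ in which each state is either *pinned* or *free*. A pinned state has a constant action. A free state carries numbers $W_t(s)\ge0$. The **defect** of the walk is

$$\sum_t\sum_{s\text{ free}}\Big(|W_{t+1}(s)-W_t(s)-d_{\theta_t}(s)|+W_t(s)\,\mathbf 1\{\pi_t(s)\ne\pi_{t-1}(s)\}\Big).$$

Deleting steps at which $d_{\theta_t}$ vanishes on all free states at most doubles the defect.

Consider walks of length $T$ and defect $o(T)$. Divide time and $W$ by $T$, interpolate linearly, and pin any state whose $W$ tends to infinity. Along a subsequence we obtain Lipschitz functions $W_t(s)$ on $[0,1]$ and distributions $\mu_t$ of types, with $W_t'=\int d_\theta\,d\mu_t$. The action at $s$ is constant on each interval where $W_t(s)>0$.

Define the **stopped value** $u_t$ as follows. Use these actions and the pinned ones until the episode ends or reaches a free state $s$ with $W_t(s)=0$. In the latter case, stop and receive $L(s)$. Then $u_t$ is the expected total reward, and it has only finitely many possible values.

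**Lemma 2.** *In every such limit:*

*(i) for almost every $t$ and $\mu_t$-almost every $\theta=(z,\pi)$, we have $v^\pi=u_t$ on $R_\theta$;*

*(ii) $u_t$ is nondecreasing in $t$ at every state.*

To apply this to MCES, let $B\subset\mathcal A(s)$ be a set of actions none of which is used as a start. Only the best action of $B$ can be updated. Hence every order statistic of $Q(s,B)$ below the largest is nonincreasing. Let $\Phi$ be their sum, and define the floor and surplus of $B$ as for a state.

We say that $B$ is **quiet** on scale $T$ if two conditions hold. First, its best action changes $o(T)$ times. Second, there are numbers $W_t(s)\geq0$, uniformly within $o(T)$ of its surplus, that contribute $o(T)$ to the defect. Here the best action of $B$ plays the role of $\pi_t(s)$, and $d_\theta(s)$ is read as $0$ when the greedy action is outside $B$. A state is quiet if $\mathcal A(s)$ is.

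**Lemma 3.** *Suppose that actions of $B$ can occur in only $O(T)$ episodes of the window and that the floor of $B$ tends uniformly to $L(s)$. Suppose also that the total fall of $\Phi$, multiplied by the largest count in $B$, is $o(T)$. Then $B$ is quiet on scale $T$.*

The last lemma concerns an action that *is* used as a start. Fix $(s,a)$ and let $B=\mathcal A(s)\setminus\{a\}$. Write $X=Q(s,a)$, $Y=\max Q(s,B)$ and $N_a=N(s,a)$. Let $\sigma_t$ be $\pi_t$ with its action at $s$ replaced by the best action of $B$.

**Lemma 4.** *Suppose that no action of $B$ is started, and that the following hold.*

*(a) The action $a$ is greedy in $O(T)$ episodes, $\sigma_t$ changes $o(T)$ times, and every other state is pinned or quiet on scale $T$.*

*(b) Over the episodes in which $a$ is greedy, $Y$ tends uniformly to a number $\ell$ that is not of the form $v_a(\sigma)$. At the end of the window, $N_a(X-Y)^+=o(T)$.*

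*(c) There is a process $h_t=\rho_t+\sum_{t'<t}\delta_{t'}$ with $h_0=o(T)$, $\rho$ negligible and $\delta$ bounded, as follows. When $a$ is greedy, $h_t\ge0$ and $\delta_t=w_{\theta_t}(s)(v_a(\sigma_t)-\ell)$. Otherwise $\delta_t\le0$, unless both $v_a(\sigma_t)>\ell$ and $h_t\le0$.*

*Then there are only $o(T)$ episodes in which $a$ is greedy and can occur.*

## 6 Rooted MDPs

We may assume that some state has two or more actions. Let $\Delta>0$ be the smallest value of $v^*(s)-q^*(s,a)$ over nonoptimal pairs. A *configuration* consists of $n$, $Q$, $N$ and $\nu$, and its *point* is $x=(Q,N/n)$. Let $\mathcal T$ be the open set of points with $\|Q-q^*\|_\infty<\Delta/3$ and all normalized counts above $1/(2|\mathcal Z|)$.

**Proposition 1.** *For each $b$ there are $d>1$ and $c>0$ with the following property. From every configuration with $n$ large and $|N(z)Q(z)|\le bn$ for all $z$, the algorithm visits $\mathcal T$ by time $dn$ with probability at least $c$.*

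**Proof of Theorem 1.** Episode lengths have uniformly bounded second moments. So for a large $b$, the bound on $NQ$ fails at time $m$ with probability $O(1/m)$. Apply Proposition 1 at the times $d^j\sqrt n$. The probability of not visiting $\mathcal T$ during $[\sqrt n,n]$ is then $O(n^{-c'})$ for some $c'>0$.

After such a visit, the policy is $\pi^*$ as long as $\|Q-q^*\|_\infty<\Delta/2$. Meanwhile the new returns of each pair are i.i.d. with mean $q^*(z)$. All counts are at least of order $\sqrt n$, so by the Hájek–Rényi maximal inequality this neighborhood is ever left with probability $O(n^{-1/2})$. This proves the tail bound, so the policy is eventually $\pi^*$ almost surely. The strong law of large numbers then gives $Q_n\to q^*$. ∎

The rest of the paper proves Proposition 1 by contradiction.

### 6.1 Failing Sequences

Call a sequence of configurations with $n\to\infty$ *failing* if, for every fixed $d$, the probability of visiting $\mathcal T$ by time $dn$ tends to zero. If the proposition is false, there is a failing sequence with $|NQ|\le bn$.

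A *strategy* makes a bounded number of moves. In each move it looks at the current point, picks a rational $\nu$ and a duration $\tau$ from a finite list, and draws the next $\tau n$ starts from $\nu$.

Fix a strategy and $\delta>0$. Algorithm 1 follows the strategy, up to errors of $\delta n$ in the switching times, with probability bounded away from zero. Indeed, each move needs only one timely redraw to the right $\nu$, followed by $O(n)$ episodes without a redraw.

On the other hand, apply Doob's inequality to the conditional probability of visiting $\mathcal T$ by time $dn$, for each $d$. It shows that, starting from a failing sequence, all configurations met during the strategy are again failing, with probability tending to one. Hence there are outcomes that follow the strategy, satisfy Lemma 1, and remain failing.

Using uniform starts, we obtain a failing sequence with all counts of order $n$ and bounded estimates. Let $\beta$ exceed this bound and all $|q^\pi(z)|$. Let $K_+$ be the set of limit points of failing sequences that have $\|Q\|_\infty\le\beta$ and all normalized counts positive. Let $K$ be its closure. Strategies preserve both conditions in the limit, by the averaging property. A diagonal argument therefore gives the following.

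**Lemma 5.** *The set $K$ is nonempty, compact and disjoint from $\mathcal T$. Let $x_k\in K_+$ tend to $x\in K$, and let $\Sigma_k$ be strategies. Then there are windows that start within $1/k$ of $x_k$, follow $\Sigma_k$, and stay within $1/k$ of $K$. Given $x_k$ and $\Sigma_k$, we may take $n_k$ as large and the timing errors as small as we wish.*

We call such a sequence of windows a **run from $x$**. All its limit points lie in $K$. We will construct a run that ends in $\mathcal T$.

### 6.2 Settling the States

Write $L_x$ and $W_x$ for the floors and normalized surpluses at $x$. Let $u_x$ be the stopped value that takes the greedy action where $W_x>0$ and stops with payoff $L_x$ elsewhere.

A set $R$ is **settled** at $x$ if every $s\in R$ has a unique greedy action $\pi(s)$, the set $R$ is closed under $\pi$, and $v^\pi(s)>L_x(s)$ on $R$. A union of settled sets is settled.

Choose $x^0\in K$ with a settled set $R_0$ of largest possible size, and let $\pi^0$ be its policy there. We claim that $R_0=\mathcal S$. If not, there is a root $s_0\notin R_0$, because the MDP is rooted.

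Let $K_0$ consist of the points of $K$ that satisfy two conditions at every $s\in R_0$. The estimates of actions other than $\pi^0(s)$ are the same as at $x^0$. The estimate of $\pi^0(s)$ is at least the smaller of $v^{\pi^0}(s)$ and its value at $x^0$. This set is compact, and $R_0$ is settled throughout it. By the averaging property, runs whose starts avoid $R_0$ stay in $K_0$.

Fix an order on the states other than $s_0$. Let $\lambda(x)$ list, state by state and in increasing order, all their estimates except the largest. Let $K_*$ be the compact set of lexicographic minimizers of $\lambda$ in $K_0$, and let $L(s)$ be the common floors on $K_*$.

Starts at $s_0$ cannot increase any entry of $\lambda$. Runs from $K_*$ that use only such starts therefore stay in $K_*$. By Lemma 3, all other states are then pinned or quiet on scale $n$.

Call $x\in K_*$ **secure** if $W_x(s_0)>0$ and $u_x(s_0)>L_x(s_0)$. The next two lemmas are proved in Appendices E and F.

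**Lemma 6.** *There is a secure point.*

**Lemma 7.** *At some point of $K_*$, a set containing $s_0$ is settled.*

The union of this set with $R_0$ contradicts the choice of $R_0$. So $\mathcal S$ is settled at some point of $K$.

### 6.3 Proof of Proposition 1

Among the points of $K$ at which $\mathcal S$ is settled, choose one whose policy $\pi$ maximizes $\sum_sv^\pi(s)$. Suppose $q^\pi(s,a)>v^\pi(s)$ for some pair, and let $\pi'$ be $\pi$ changed to take $a$ at $s$. Then $v^{\pi'}\ge v^\pi$ and $v^{\pi'}(s)\ge q^\pi(s,a)$.

Start at $(s,\pi(s))$ until its estimate is close to $v^\pi(s)$, and then start at $(s,a)$ for a long time. At every other state, the greedy estimate is averaged with values above the floor, so the action does not change. The estimate of $(s,\pi(s))$ is updated only while the policy is $\pi$, so it stays close to $v^\pi(s)$. The estimate of $(s,a)$ is averaged with values of at least $q^\pi(s,a)$, so it ends up larger. Now $\mathcal S$ is settled under $\pi'$, a contradiction.

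Hence $\pi=\pi^*$. Start at each optimal pair until its estimate is close to its value, and then use uniform starts for a long time. By the averaging property, the policy remains $\pi^*$ and the run ends in $\mathcal T$. This contradicts Lemma 5. ∎

## 7 Conclusion

On rooted MDPs with generic rewards, the original MCES algorithm needs neither feed-forward structure nor a corrected update rule. An oblivious choice of starts is enough, and the same rule serves all these MDPs.

The constants in Theorem 1 come from compactness arguments and may be very poor, so the theorem does not show that this rule is efficient. The root condition and the absence of discounting are both used in Lemma 6, where we equalize the counts at one state. It remains open whether these assumptions, or the genericity of the rewards, can be removed.

## A Proof of Lemma 1

The successive episodes of one type can be realized as an i.i.d. sequence, and their lengths have exponential tails. Center $F$. Cut the sequence into blocks of a length $H$ for which the mean absolute block sum is at most $\varepsilon H/2$. Choose $F_0$ with $E[|F|\mathbf 1\{|F|>F_0\}]\le\varepsilon/2$.

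Each $J_i$ meets at most two partial blocks. So the left side of (a) is at most

$$\sum_{\text{blocks inside }I}|\text{block sum}|+2mHF_0+\sum_{t\in I,\ \theta_t=\theta}|F_t|\mathbf 1\{|F_t|>F_0\}.$$

By Kolmogorov's inequality, both sums are within $O_P(\sqrt n)$ of their means, uniformly in $I$. This gives (a). The same inequality gives (b), and its martingale form gives (c). ∎

## B Proof of Lemma 2

We use induction on the number of free states. With none, the result is trivial.

Statement (i) is equivalent to saying that $d_\theta(s)=0$ whenever $W_t(s)=0$. Indeed, $v^\pi$ then satisfies on $R_\theta$ the equations that define $u_t$. Where (i) holds,

$$W_t'(s)=\Big(\int w_\theta(s)\,d\mu_t\Big)\,(u_t(s)-L(s)).\tag{2}$$

**Step 1: monotonicity.** Let $O$ be the closed set of times at which all free surpluses vanish, and let $u^\circ$ be the stopped value there. Near any time outside $O$, one more state can be pinned. By induction, (i) holds outside $O$, and $u_t$ is nondecreasing on each component $J$ of the complement of $O$.

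Suppose the left endpoint of $J$ lies in $O$. Just to its right, $u_t$ is a constant $u^+$. A free state whose surplus has become positive has $u^+(s)>L(s)$, by (2). Every other free state has $u^+(s)=L(s)$. At pinned states, $u^+$ and $u^\circ$ satisfy the same Bellman equations. Hence $u^+\ge u^\circ$ and $u^+\neq u^\circ$.

In the same way, if the right endpoint lies in $O$, then the value $u^-$ just to its left satisfies $u^-\le u^\circ$. Since $u^+\le u^-$, the two endpoints cannot both lie in $O$. So $O$ is a possibly empty interval, and (ii) follows.

**Step 2: statement (i) on $O$.** Call a step *active* if $d_\theta(s)\ne0$ at some free state, and let $c$ be the smallest nonzero $|d_\theta(s)|$. Suppose that active steps have positive measure in $O$. Keep only those steps. We obtain walks, of length $T$ say, in which every step is active, while the defect and $\max W$ are $o(T)$. An active step moves $W$ by at least $c$ minus its defect, so $T\to\infty$.

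By the Hardy–Littlewood maximal inequality, there is a step $t$ in the middle half such that the defect on $[t-h,t+h]$ is $o(h)$, uniformly in $1\le h\le T/4$. Let $M(h)$ be the maximum of $W$ on that interval, and fix $\eta<c/(4|\mathcal S|)$. We have $M(1)\ge c/2>\eta$ and $M(T/4)=o(T)$. So there is a smallest power of two $h\ge2$ with $M(h)\le\eta h$, and it satisfies $M(h/2)>\eta h/2$.

Rescale these intervals by $h$. The limit is defined on $[-1,1]$, is bounded by $\eta$, and is nonzero somewhere in $[-\frac12,\frac12]$. By Step 1 its zero set is an interval, so it avoids some interval $J$ of length $\frac12$.

On $J$, both (i) and (ii) hold. By (i), the drifts of different types never have opposite signs at a state. All types are active, so $\sum_s|W_t'(s)|\ge c$. By (ii) and (2), each coordinate first decreases and then increases, so its variation is at most $2\eta$. Thus $c/2\le2\eta|\mathcal S|$, a contradiction. ∎

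## C Proof of Lemma 3

A *spell* is a maximal interval during which the best action of $B$ is the same. During a spell the floor $f$ is constant, and $g=N(Q-f)$ for that action changes by $G-f$ at each update. It begins with $g_{\rm start}\ge0$ and, if the spell is complete, ends with $g_{\rm end}\le0$.

At a change of action, $\Phi$ falls by $f-Q$. Both $|g_{\rm end}|$ and the next $g_{\rm start}$ are at most this fall times the largest count. Leaving out the first and last spells, we get

$$\sum(g_{\rm start}+|g_{\rm end}|)=o(T).\tag{3}$$

Call an action *exceptional* if $L(s)$ is an average of finitely many of its possible returns under policies that choose it. Such an average involves the reward of that action and of no other action at $s$. By genericity, at most one action is exceptional.

Fix $H$, and consider a spell of another action with at most $H$ updates, all from episodes of length at most $H$. The sum $\sum(G-L(s))$ over the spell has finitely many possible values, none of them zero. Since $f\to L(s)$, the quantity $g_{\rm start}+|g_{\rm end}|$ is bounded away from zero. By (3), there are $o(T)$ such spells.

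There are $O(T/H)$ spells with more than $H$ updates. By Lemma 1(b), the number of spells that use a longer episode is an arbitrarily small multiple of $T$ when $H$ is large. Consecutive spells have different actions, so there are $o(T)$ spells in all.

Within a spell, let $\omega$ be the largest discrepancy between the change in $g$ and the accumulated drift $\sum d_{\theta_t}(s)$. The noise is negligible and $f\to L(s)$, so $\sum\omega=o(T)$. Define $W_t(s)$ to be $g_{\rm start}+\omega$ plus the accumulated drift. This is nonnegative and within $2\omega$ of the surplus.

Defect arises only at changes of action. Each change costs at most a constant times the sum of $1$, the new $g_{\rm start}$, and the two adjacent values of $\omega$. The total is $o(T)$. ∎

## D Proof of Lemma 4

Split the window into $o(T)$ *stretches* on which $\sigma_t$ is constant. Among the episodes in which $a$ is greedy and can occur, let $U^+$ count those with $v_a(\sigma_t)>\ell$ and $U^-$ those with $v_a(\sigma_t)<\ell$.

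**Step 1: $U^+=o(T)$.** During a maximal interval in which $a$ is greedy, which we again call a spell, $Y$ is constant. The quantity $g=N_a(X-Y)$ changes by $G-Y$ at each update. It starts nonnegative and ends nonpositive, except that the last spell may end at $o(T)$.

In a stretch with $v_a(\sigma)>\ell$, the complete spells inside the stretch change $g$ by a nonpositive total. Each episode counted by $U^+$ has drift bounded away from zero. So their number is at most a constant times the noise over one interval. Summed over stretches, this is $o(T)$.

There are only $o(T)$ other spells. Each gives a walk in which $s$ is free with $L(s)=\ell$. Define $W(s)$ as in Appendix C, adding a constant so that its final value is nonnegative. The defects of these walks and the final values of $W(s)$ add up to $o(T)$.

For each $\varepsilon>0$ there is a $C$ such that every walk satisfies

$$\#\{t:d_{\theta_t}(s)>0\}\le\varepsilon\cdot\text{length}+C\,(\text{defect}+W_{\rm final}(s)).$$

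Otherwise some limit would have $W_1(s)=0$ while $W_t'(s)>0$ on a set of positive measure. This is impossible, because by Lemma 2 and (2) a surplus never falls once it has risen. Summing over the spells and letting $\varepsilon\to0$ gives $U^+=o(T)$.

**Step 2: $U^-=o(T)$.** On a stretch $J$, let $\omega_J$ be the oscillation of $\rho$. Then $\sum_J\omega_J=o(T)$.

If $v_a(\sigma)<\ell$ on $J$, all drifts are nonpositive, and those counted by $U^-$ are at most some $-c<0$. At the last such episode, $h\ge0$. So $h^+$ increases over $J$ by at most $-c(U^-_J-1)+2\omega_J$.

If $v_a(\sigma)>\ell$, consider the part of $J$ after the last time at which $h\le0$. There, only episodes counted by $U^+$ have positive drift. So $h^+$ increases over $J$ by at most $C(U^+_J+1)+\omega_J$.

Adding these bounds gives $cU^-\le h_0^++CU^++o(T)=o(T)$. ∎

## E Proof of Lemma 6

If $s_0$ has one action, every point of $K_*$ is secure. So assume it has more, and suppose that no secure point exists. All starts in this proof are at $s_0$. Write $V=\max_aQ(s_0,a)$ and $N_a=N(s_0,a)$. When these counts are positive, the estimates at $s_0$ are Lipschitz functions of rescaled time in the limit of a run.

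Let $\Lambda_a$ be the finite set of values $v_a(\sigma)$ at $s_0$. By (G), these sets are disjoint for different $a$. For a policy $\sigma$ with $\sigma(s_0)=y\ne a$, and $\varphi$ as in (1), put

$$D(\sigma)=(1-\varphi)(v_a(\sigma)-V)+\Big(1-\frac{N_a}{N_y}\Big)\varphi\,(v^\sigma(s_0)-V).$$

By (1), this is the drift of $N_a(X-Y)$ when $X=Y=V$, the start is $(s_0,a)$ and the policy is $\sigma$. Call $a$ *regular* at a point if $V\notin\Lambda_a$ and, for all such $\sigma$:

- $D(\sigma)<0$ if $v_a(\sigma)<V$;
- $D(\sigma)>0$ if $v_a(\sigma)>V$ and $\varphi\,(v^\sigma(s_0)-V)\ge0$.

**Claim.** *Consider a run that always starts at $(s_0,a)$, with positive counts at $s_0$. At almost every time at which $a$ is regular or the maximizer at $s_0$ is unique, $V'\le0$. The inequality is strict if $Q(s_0,a)=V$.*

*Proof.* Suppose first that the maximizer is unique. Then $s_0$ is pinned near that time. By Lemma 2, $V'$ is a nonnegative multiple of $u_x(s_0)-V$, and a positive multiple if the maximizer is $a$. The point is not secure, so $u_x(s_0)\le L_x(s_0)<V$.

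Suppose next that $X<Y$ and the maximizer is not unique. Then $V$ is the floor of $B=\mathcal A(s_0)\setminus\{a\}$, which is nonincreasing.

It remains to treat times with $X=Y$. At almost all of them $X'=Y'=V'$. Suppose that $V'\ge0$ at such a time $t$. We may assume that the floor of $B$ is either below $V$ or has derivative $V'$, and in the latter case that derivative is zero.

Take the windows $[t,t+\tau]$ with $\tau\to0$ slowly, and let $T=\tau n$. An estimate that loses the lead in $B$ lands within one update of the floor. So $\Phi$ falls by at most $|B|$ times the fall of the floor, up to $o(\tau)$. Hence $B$ is pinned or, by Lemma 3, quiet on scale $T$. So are the other states.

The process $h=N_a(X-Y)$ is $o(T)$ throughout. Up to negligible terms, its drift is $v_a(\sigma_t)-V$ when $a$ is greedy and $D(\sigma_t)$ otherwise. By regularity, Lemma 4 applies with $\ell=V$. So $a$ is greedy in only $o(T)$ episodes.

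Replacing $\pi_t$ by $\sigma_t$ now gives a walk with defect $o(T)$. By Lemma 2, there is a subinterval on which $u$ is constant, and there $q^{\sigma_t}(s_0,a)$ has one value in all but $o(T)$ episodes. By (G), the same is true of $D(\sigma_t)$ and of $\varphi\,(v^{\sigma_t}(s_0)-V)$. The first is zero because $h=o(T)$. The second is nonnegative because $Y'\ge0$. This contradicts regularity and proves the claim.

**Balancing the counts.** Consider moves of a small duration $\tau$, each starting an action with the smallest count. That count grows at rate $1$. The other counts at $s_0$ grow at a total rate $\kappa\le\bar\varphi(s_0)$.

Unless the started action has the largest count, the imbalance $\sum_a(\max_yN_y-N_a)$ changes at rate at most

$$|\mathcal A(s_0)|\,\kappa-1-\kappa\le(|\mathcal A(s_0)|-1)\,\bar\varphi(s_0)-1<0.$$

If the started action does have the largest count, the imbalance is $O(\tau)$. So the imbalance never rises by more than $O(\tau)$, and it reaches $O(\tau)$ in bounded time. Letting $\tau\to0$ shows that the compact set

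$$\mathcal B=\{x\in K_*:\text{the counts at }s_0\text{ are equal and sum to at least }\tfrac12\}$$

is nonempty. Choose $x\in\mathcal B$ with the smallest $V$, and call this value $\ell$.

**Lowering $V$.** At $x$ the second term of $D$ vanishes. So every action with $\ell\notin\Lambda_a$ is regular near $x$. Start each such maximizer briefly, one after another. By the claim, $V$ does not rise, and we can stop when the started estimate is below $\ell$. If $V$ still equals $\ell$ afterwards, the only remaining maximizer is the one action with $\ell\in\Lambda_a$. Start it briefly too. We reach a point with $V=\ell-2\varepsilon$, where $\varepsilon>0$ and the imbalance are as small as we wish.

Now rebalance, with $\tau$ much smaller than $\varepsilon$. While $V\in[\ell-2\varepsilon,\ell-\varepsilon]$, the started action is regular, for the following reasons.

- The interval contains no element of any $\Lambda_a$.
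- If $v_a(\sigma)<V$, the first term of $D$ is below a fixed negative number, and the second is small.
- If $v_a(\sigma)>V$, then $v_a(\sigma)\ge\ell$, so the first term is at least a constant times $\varepsilon$. When $\varphi\,(v^\sigma(s_0)-V)\ge0$, the second is at least $-O(\tau)$, because $N_a\le N_y+O(\tau)$.

By the claim, $V$ never exceeds $\ell-\varepsilon$. Letting $\tau\to0$ gives a point of $\mathcal B$ with $V<\ell$, a contradiction. ∎

## F Proof of Lemma 7

**Step 1: a resting point.** At secure points, $u_x(s_0)$ takes finitely many values. Let $\bar v$ be the largest. From a secure point with this value, always start at $z_0=(s_0,a_0)$, where $a_0$ is the greedy action.

By Lemma 2, $u_t(s_0)\ge\bar v$, so the estimate of $z_0$ cannot fall to the floor. The limit points therefore remain secure, and $u_t(s_0)=\bar v$. By Lemma 2(i) and (G), there is a policy $\pi$ with $v^\pi(s_0)=\bar v$ that is followed in all but $o(n)$ episodes. More precisely, let $R$ be the set reachable from $s_0$ under $\pi$, and call an episode *neutral* if its policy agrees with $\pi$ on $R$. Then all but $o(n)$ episodes are neutral.

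Let the duration tend to infinity, ending at a neutral episode. We obtain a secure $x\in K_*$ at which

$$N(s,\pi(s))>0,\qquad Q(s,\pi(s))=v^\pi(s)=\max_aQ(s,a)\qquad(s\in R),$$

and all other normalized counts are zero.

If $L_x(s)<v^\pi(s)$ throughout $R$, then $R$ is settled and we are done. Otherwise call a state of $R$ *tied* if its floor equals its value. Let $s$ be the last tied state in the order used for $\lambda$. It lies outside $R_0\cup\{s_0\}$. Put $\ell=v^\pi(s)$ and $b=\pi(s)$, and choose $a\ne b$ with $Q(s,a)=\ell$. By (G), $\ell$ is not of the form $v_a(\sigma)$. We use the notation $B,X,Y,N_a,\sigma_t$ of Lemma 4 and derive a contradiction.

**Step 2: probing the tie.** Run from $x$ for $\tau n$ episodes. Here $\tau$ is fixed and so small that no estimate $Q(s',\pi(s'))$ with $s'\in R$ can fall to an estimate that is strictly below it at $x$. In particular, the untied states of $R$ are pinned.

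Take a small rational $\xi>0$ and put $\varepsilon=\sqrt\xi$. Use moves so short that $X$ and $N_a/n$ change by less than $\varepsilon/2$ during each. This is possible because runs begin near points of $K_+$. If $X\le\ell+\varepsilon$ and $N_a\le\varepsilon n$ when a move begins, start at $(s,a)$ with probability $\xi$ and at $z_0$ otherwise. In all other moves, start at $z_0$. Call an episode started at $(s,a)$ a *probe*.

No entry of $\lambda$, except the floor of $s$, can exceed its initial value in the limit. For the other entries at $s$, this follows by comparison with the order statistics of $B$. By lexicographic minimality, all entries that precede the floor of $s$ are unchanged in the limit. So for fixed $\xi$, Lemma 3 shows that $B$ and all states of $R\setminus\{s\}$ are pinned or quiet on scale $n$.

Now let $\xi\to0$ along a diagonal, so slowly that the quantities that are $o(n)$ for fixed $\xi$ become $o(\xi n)$. Only probes can raise the floor of $s$, and at probes $X\le\ell+2\varepsilon$. So that floor never exceeds $\ell+2\varepsilon$. All limit points therefore lie in $K_*$, and every entry of $\lambda$ changes by $o(1)$. In particular,

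$$X\ge\ell-o(1)\text{ throughout},\qquad X=\ell+o(1)\text{ at probes}.\tag{4}$$

**Step 3: all but $o(n)$ episodes are neutral.** Until $N_a$ exceeds $\varepsilon n$, there are $o(n)$ probes. By Lemma 1, there are also only $o(n)$ episodes in which $a$ is greedy and can occur. Replace every start by $z_0$ and $\pi_t$ by $\sigma_t$. This gives a walk with defect $o(n)$ and $u_0(s_0)=\bar v$. By Lemma 2, $u_t(s_0)\ge\bar v$.

Suppose that $u_t(s_0)$ has a larger constant value on some interval. By (G), a single policy $\pi'$ is then followed from $s_0$ in almost all episodes of the interval. Let $y\in K_*$ be a limit point at an interior time. At each state $s'\ne s_0$ reachable under $\pi'$, the estimate of $\pi'(s')$ is almost always the largest. It moves toward $v^{\pi'}(s')$ at a positive rate and never falls below $L(s')$. So either it is above the floor at $y$, or $v^{\pi'}(s')=L(s')$. Hence $y$ is secure and $u_y(s_0)=v^{\pi'}(s_0)>\bar v$, which is impossible. Almost all episodes of this phase are therefore neutral.

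If $N_a$ does exceed $\varepsilon n$, there are no further probes. The limit point at that time is secure with value $\bar v$, and Step 1 covers the remaining episodes.

**Step 4: a finer clock.** End the window at a neutral episode in its second half. Let $T$ be the number of episodes that are probes or are not neutral. By Step 3, $T=o(n)$.

We also have $T\ge c\,\xi n$ for some $c>0$. To see this, suppose $T\le\xi n$. Then $N_a<\varepsilon n$, and $Q(s,b)$ stays within $\varepsilon/2$ of $\ell$. In a move where probing is switched off, $X>Q(s,b)$ throughout, so no episode is neutral. Such moves contain at most $T$ episodes. By Lemma 1(c), the other moves contain at least $c\,\xi n$ probes.

States outside $R$ can be visited only in these $T$ episodes. Their counts are $O(T)$, and their entries of $\lambda$ fall by $o(1)$. By Lemma 3 they are pinned or quiet on scale $T$. By Lemma 1(c), only $o(T)$ probes are not neutral.

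We apply Lemma 4 to

$$h=N_a\,(X-Q(s,b))=N_a(X-\ell)-\frac{N_a}{N_b}\cdot N_b\,(Q(s,b)-\ell).$$

The ratio $N_a/N_b$ has size and total variation $O(T/n)$. The factor $N_b(Q(s,b)-\ell)$ is $o(n)$ and negligible on scale $n$. So the last product is negligible on scale $T$. The drift of $N_a(X-\ell)$ is as follows.

- When $a$ is greedy, it is $w_\theta(s)(v_a(\sigma_t)-\ell)$, and $h\ge0$.
- In a neutral probe, it is $(1-\varphi)(v_a(\sigma_t)-\ell)$ by (1), and $h\le0$.
- In every other episode it is zero, apart from $o(T)$ probes, which we absorb into $\rho$.

When $a$ is greedy, $Y$ is the floor of $s$, so $Y\to\ell$. At the end, $X\le Y$. Lemma 4 now shows that $a$ is greedy and can occur in only $o(T)$ episodes.

**Step 5: the contradiction.** Neutral episodes started at $z_0$ have zero drift at every free state. Delete them, keeping the last episode, and replace $\pi_t$ by $\sigma_t$. We obtain a walk of length $T+O(1)$ and defect $o(T)$ in which every free surplus starts at $o(T)$. In the limit, $u_t\ge u_0=L$ on the free states. By (2), no surplus ever decreases.

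Suppose that non-neutral episodes have positive measure in the limit. Almost every such type $\theta=(z_0,\sigma)$ has a state $s'\in R\cap R_\theta$ with $\sigma(s')\ne\pi(s')$. This state is free, and by (G) and Lemma 2(i),

$$u_t(s')=v^\sigma(s')\ne v^\pi(s')=L(s').$$

So its surplus is positive and remains so, and it keeps the action $\sigma(s')$ to the end. But the last episode is neutral. Hence all but $o(T)$ steps of the walk are neutral probes.

On an initial interval of positive length, $u_t$ is constant. By Lemma 2(i), the probes there have a single mean return $q=q^\sigma(s,a)$, apart from $o(T)$ of them. By (G), $q\ne\ell$. The initial count of $(s,a)$ is $o(T)$, so $X=q+o(1)$ at the probes near the end of this interval. This contradicts (4).

There is therefore no tied state, and $R$ is settled at $x$. ∎
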